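# Learning conditional preference networks from the winners of noisy swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a conditional preference network (CP-net) be learned if only the winner of each comparison is recorded? We answer this for complete CP-nets on $n$ binary variables, when each comparison is a uniformly random swap, reversed with probability $p<1/2$. For acyclic nets with at most $k$ parents per variable, $1\le k\le n/2$, exact recovery takes $\Theta(n^2 2^k k\ln(2n/k)/(1-2p)^2)$ winners. Our algorithm does not know $p$ and runs in polynomial time for fixed $k$. For $p\ge1/4$, discarding the losers multiplies the sample complexity by $\Theta(n)$. Satisfiable cyclic nets can also be recovered in polynomial time for fixed $k$. If $p$ is known and time is unrestricted, they need at most $O(k)$ times as many samples. With no bound on parents, an acyclic net depends on its winner distribution with polynomial sensitivity, whereas the sensitivity of satisfiable nets can be exponential.

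*Keywords:* Preference learning; Conditional preference networks; Noisy samples; Identifiability; Sample complexity

## 1. Introduction

A CP-net [1] specifies the preferred value of each variable as a function of some other variables, its parents. It therefore decides every *swap*, that is, every pair of outcomes differing in one variable. Passive learners try to reconstruct these functions from a user's recorded choices.

Liu et al. [2] study this task when each comparison is reversed with an unknown probability $p<1/2$. Their method starts from the observation that, even under noise, the variables are distributed differently among preferred outcomes than among all outcomes. This observation concerns only the winners. Their test, however, also reads the loser of each comparison. We ask whether it has to.

Suppose that a user is shown a uniformly random swap and that only the chosen outcome is stored. The learner sees neither the alternative nor the variable at stake. Given a sample $S$ of such winners, it must return a net $N$ satisfying

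$$\Pr(N=N_0)\ge1-\delta,\tag{1}$$

where $N_0$ is the user's net. Only one of the $n$ coordinates of a winner reflects a choice. Moreover, a better outcome can win less often than a worse one (Example 1), so ranking by frequency fails.

We make three contributions, all for complete binary nets and uniformly random swaps. Write $\lambda=1-2p$ and $\kappa=k\ln(2n/k)$, where $1\le k\le n/2$ bounds the number of parents.

1. For acyclic nets and $\delta=1/3$, problem (1) has sample complexity $\Theta(n^22^k\kappa/\lambda^2)$. An algorithm that does not know $p$ attains it, in polynomial time for fixed $k$ (Theorems 1 and 2). For $p\ge1/4$, seeing the losers saves a factor $\Theta(n)$ (Theorem 7).
2. The same holds for satisfiable nets with cycles, up to factors depending on $k$. A linear program loses a factor $2^{O(k)}$ in sample size (Theorem 4). Maximum likelihood with known $p$ loses a factor $O(k)$ (Theorem 5).
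3. For acyclic nets with any number of parents, the difference between two nets, as defined in [2], is at most $2n^2/\lambda$ times the total variation distance between their winner distributions (Theorem 6). No polynomial bound holds for satisfiable nets.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 presents and analyzes the algorithm. Section 5 treats larger classes of nets and the value of the losers. Section 6 concludes.

## 2. Related work

### 2.1. Comparison based approaches

Dimopoulos et al. [3] give a PAC learner for acyclic nets of bounded in-degree from a class of comparisons that includes swaps. Exact learning from queries is studied in [4,5], and noisy comparisons in [2,6]. All these learners use both outcomes of a comparison.

### 2.2. Choice based approaches

The closest work learns from chosen items. Fargier et al. [7] learn lexicographic trees, assuming that better outcomes are chosen more often. Gimenez and Mengin [8] fit CP-nets to sales histories by minimum description length. Bigot et al. [9] learn probabilistic CP-nets from optimal items. Kumar et al. [10] and Maystre and Grossglauser [11] infer choices along the edges of a graph from visits to its nodes. They estimate one parameter per node, which here would mean $2^n$ parameters.

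### 2.3. Structure based approaches

We borrow three ideas. First, an acyclic orientation of a graph is determined by its degree sequence, being a vertex of the graphical zonotope (see [12]). Lemma 4 and Theorem 3 express this classical fact in our setting. Second, linear causal models with equal error variances are identifiable [13] and can be learned by removing sources or sinks [14,15]. Lemma 1 is an analogue, and our algorithm also removes sinks. Third, Lemma 5 uses random contraction [16], in the form developed for linear codes in [17].

Our work differs from these approaches in three ways. (1) No loser is observed. (2) Choice frequencies need not respect the preference order. (3) Both the graph and the tables are recovered exactly, with a matching lower bound in the acyclic case. We know of no earlier recovery guarantee for this observation model.

## 3. Background on CP-nets

Let $V=\{1,\dots,n\}$ and $\Omega=\{-1,1\}^n$. Unless indicated otherwise, $\mathbb E$ is expectation under the uniform distribution on $\Omega$, with $\langle g,h\rangle=\mathbb E[gh]$ and $\|g\|^2=\langle g,g\rangle$. We write $\mathbb E_U$ for conditional expectation given $x_U$.

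Every function on $\Omega$ is a unique linear combination of the monomials $x^A=\prod_{i\in A}x_i$. Let $\partial_i g=(g|_{x_i=1}-g|_{x_i=-1})/2$.

**Definition 1.** A (complete binary) **CP-net** is a tuple $N=(f_1,\dots,f_n)$, where $f_i:\Omega\to\{-1,1\}$ does not depend on $x_i$ and gives the preferred value of variable $i$. The set $Pa(i)$ of parents consists of the variables on which $f_i$ depends. The net is **$k$-bounded** if $|Pa(i)|\le k$ for all $i$. It is **acyclic** if some order of $V$, called topological, puts parents before children.

**Definition 2.** The **preference graph** directs every swap towards its preferred outcome. The net is **satisfiable** if this graph has no directed cycle. Following [2], the **difference** between $N=(f_i)$ and $N'=(g_i)$ is the fraction of swaps on which they disagree:

$$\operatorname{diff}(N,N')=\frac1n\sum_i\Pr(f_i\ne g_i).$$

Every orientation of the swaps is the preference graph of a net, and every acyclic net is satisfiable [1].

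**Definition 3.** Draw a uniformly random swap. Return its preferred outcome with probability $1-p$ and its other outcome with probability $p$, where $0\le p<1/2$. The law of the result is the **winner distribution** $W_{N,p}$.

Each outcome lies in $n$ of the $n2^{n-1}$ swaps. Hence

$$W_{N,p}(x)=2^{-n}\Big(1+\frac\lambda nF_N(x)\Big),\qquad F_N=\sum_i x_if_i.\tag{2}$$

In particular, $W_{N,p}(x)\le2\cdot2^{-n}$.

**Example 1.** Let $f_1=1$ and $f_2=f_3=x_1$. The outcome $(1,-1,-1)$ is preferred to $(-1,-1,-1)$. Their values of $F_N$ are $-1$ and $1$, so the worse outcome is recorded more often.

Throughout, $S$ consists of $M$ independent samples, $0<\delta\le1/3$ and $1\le k\le n/2$. Both $k$ and $\ln(2n)$ are then at most $\kappa$. We often use the following fact: if each $\theta_i$ depends only on variables preceding $i$ in some fixed order, then the functions $x_i\theta_i$ are pairwise orthogonal. To see this, average over the later of the two variables.

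## 4. Learning CP-nets from winners

In this section $N_0=(f_i)$ is acyclic and $k$-bounded, and $F=F_{N_0}$. In the proofs the variables are numbered topologically. The learner does not know this numbering.

### 4.1. Learning conditional preference dependency

Call a set of variables *closed* if it contains the parents of its members. A chi-squared comparison of winners with all outcomes, in the spirit of [2], characterizes these sets.

**Lemma 1.** *The chi-squared divergence of a winner's projection on $U$ from the uniform distribution is at most $\lambda^2|U|/n^2$. Equality holds exactly when $U$ is closed.*

**Proof.** By (2), the divergence is $(\lambda/n)^2\|\mathbb E_UF\|^2$. We have

$$\mathbb E_UF=\sum_{i\in U}x_i\,\mathbb E_Uf_i.\tag{3}$$

The summands are orthogonal. Each has norm at most 1, with equality exactly when $Pa(i)\subseteq U$. □

Closed sets can be large, so estimating this divergence directly is expensive. We will instead shrink a closed set one variable at a time, using statistics on at most $k+1$ variables. For $i\notin U$, $|U|\le k$ and $u\in\{-1,1\}^U$, define

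$$b(i,U,u)=\frac{n2^{|U|}}M\sum_{x\in S}x_i\,\mathbf 1[x_U=u].\tag{4}$$

By (2), its mean is $\lambda\,\mathbb E[\partial_iF\mid x_U=u]$. For $U=\emptyset$ this equals $\lambda\,\mathbb Ef_i$. Some variable has no parents, so $\hat\lambda=\max_i|b(i,\emptyset)|$ estimates $\lambda$.

### 4.2. Learning conditional preference rules

Let $P$ be closed and $i\in P$. Call $i$ a *sink* of $P$ if it has no child in $P$. By (3),

$$G:=\partial_i\mathbb E_PF=f_i+\sum_{j\in P,\ j>i}x_j\,\partial_if_j.\tag{5}$$

For $U\subseteq P\setminus\{i\}$, the mean of (4) is $\lambda\,\mathbb E[G\mid x_U=u]$. If $i$ is a sink, then $G=f_i$, so these statistics reveal its table.

The difficulty is to exclude a variable whose children, possibly numerous, make $G$ resemble a table. We show that constant precision suffices for this, whatever the value of $k$.

**Lemma 2.** *Let $\rho=\alpha-\beta$ take values in $\frac12\mathbb Z$, where $\alpha$ depends only on $x_A$ and $\beta$ only on $x_B$. If $|\mathbb E_A\rho|<1/6$ and $|\mathbb E_B\rho|<1/6$ everywhere, then $\rho=0$.*

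**Proof.** The operator $\mathbb E_A+\mathbb E_B-\mathbb E_{A\cap B}$ fixes $\alpha$ and $\beta$, so it fixes $\rho$. Each of the three resulting terms has modulus below $1/6$. Thus $|\rho|<1/2$. □

**Lemma 3.** *Let $h$ be a $\{-1,1\}$-valued function of at most $k$ variables of $P\setminus\{i\}$. Suppose that $|\mathbb E_U(G-h)|<1/6$ everywhere, for every $U\subseteq P\setminus\{i\}$ with $|U|\le k$. Then $i$ is a sink of $P$ and $h=f_i$.*

**Proof.** Put $\Delta=G-h$, and let $\mathbb E_t$ denote conditioning on $x_1,\dots,x_t$. We show by downward induction that $\Delta=\mathbb E_t\Delta$ for $t=n,\dots,i$. The case $t=n$ is trivial.

Assume that $\Delta=\mathbb E_t\Delta$ for some $t\ge i$. Then $h-\mathbb E_th=G-\mathbb E_tG$, so

$$\mathbb E_th=h-\sum_{j\in P,\ j>t}x_j\,\partial_if_j\quad\text{is integer-valued.}\tag{6}$$

Let $t>i$. If $t\notin P$, then $\Delta$ does not depend on $x_t$ and the induction continues. If $t\in P$, consider

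$$\rho=\partial_t\Delta=\partial_if_t-\partial_t\mathbb E_th.$$

By (6), $\rho$ takes values in $\frac12\mathbb Z$. Each of its two terms depends on at most $k-1$ variables of $P\setminus\{i,t\}$. For any set $U$ of at most $k-1$ such variables, $\mathbb E_U\rho=\partial_t\mathbb E_{U\cup\{t\}}\Delta$ has modulus below $1/6$. Lemma 2 gives $\rho=0$, and so $\Delta=\mathbb E_{t-1}\Delta$.

At $t=i$ we obtain $\Delta=f_i-\mathbb E_ih$. This is integer-valued by (6), and each term depends on at most $k$ variables of $P\setminus\{i\}$. Lemma 2 gives $G=h$. The terms of (5) are orthogonal, so

$$1=\|h\|^2=\|G\|^2=1+\sum_{j\in P,\ j>i}\|\partial_if_j\|^2.$$

Hence $i$ has no child in $P$, and $h=G=f_i$. □

### 4.3. Algorithm

Say that $(i,h)$ *passes on $P$* if

$$\big|b(i,U,u)-\hat\lambda\,\mathbb E[h\mid x_U=u]\big|\le\hat\lambda/12\tag{7}$$

for all $U\subseteq P\setminus\{i\}$ with $|U|\le k$ and all $u$. We take $\operatorname{sign}0=1$.

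**Algorithm 1.** Learning an acyclic CP-net from winners

```
Input: variables V, bound k, sample S of winners
Output: CP-net N
01  Compute all statistics (4) and the estimate of λ; set P = V
02  While P is not empty
03    For each i in P and each subset A of P\{i} with |A| ≤ k
04      Form the candidate (i,h) with h(x) = sign b(i, A, x_A)
05    End
06    If no candidate passes on P, report failure and stop
07    Choose a candidate (i,h) that passes on P
08    Make h the table of i and remove i from P
09  End
```

### 4.4. An example

**Example 2.** Take the dinner net of [1,2]. Let $x_1=1$ denote fish soup and $x_2=1$ white wine, so that $f_1=1$ and $f_2=x_1$. For $p=1/4$ and $M=800$, suppose that the counts equal their expectations:

| Winner | $(1,1)$ | $(1,-1)$ | $(-1,-1)$ | $(-1,1)$ |
|---|---|---|---|---|
| Count | 300 | 200 | 200 | 100 |

Then $b(1,\emptyset)=1/2$ and $b(2,\emptyset)=0$, so $\hat\lambda=1/2$. Since $b(1,\{2\},1)=1$, no candidate for the soup passes on $V$. Since $b(2,\{1\},\pm1)=\pm1/2$, the candidate $h=x_1$ for the wine passes. Once the wine is removed, $h=1$ passes for the soup.

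### 4.5. Computational complexity analysis

There are at most $T=n(2en/k)^k$ statistics, and $\ln T\le3\kappa$. Computing them takes $O(kTM)$ operations. Each of the $n$ rounds checks at most $T$ candidates against at most $T$ statistics, at cost $O(k2^k)$ per check. The total time is polynomial in $n^k$ and $M$.

### 4.6. Properties of the algorithm

**Theorem 1.** *Let $N_0$ be acyclic and $k$-bounded. Given $M\ge4500\,n^22^k\ln(2T/\delta)/\lambda^2$ winners, Algorithm 1 returns $N_0$ with probability at least $1-\delta$.*

**Proof.** The summand $x_i\mathbf 1[x_U=u]$ has modulus at most 1 and variance at most $2^{1-|U|}$. Apply Bernstein's inequality to its average, with deviation $\lambda/(30n2^{|U|})$. A given statistic misses its mean by more than $\lambda/30$ with probability at most

$$2\exp\big(-M\lambda^2/(4500\,n^22^k)\big)\le\delta/T.$$

Assume that no statistic does so. Then also $|\hat\lambda-\lambda|\le\lambda/30$.

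Suppose that the current set $P$ is closed. It has a sink $i$. For $A=Pa(i)$, line 04 produces $h=f_i$. This candidate passes, because the left side of (7) is at most $2\lambda/30\le2\hat\lambda/29$.

Conversely, if $(i,h)$ passes, then for every tested $U$,

$$\lambda\,|\mathbb E_U(G-h)|\le\frac{2\lambda}{30}+\frac{\hat\lambda}{12}\le\frac{55}{360}\lambda<\frac\lambda6.$$

By Lemma 3, $i$ is a sink and $h=f_i$. Removing a sink leaves $P$ closed, so every round is correct. □

This sample size is optimal simultaneously in $n$, $k$ and $p$.

**Theorem 2.** *Let $n\ge4$. A learner that recovers every acyclic $k$-bounded net from winners with probability at least $2/3$ needs $M\ge n^22^k\kappa/(48\lambda^2)$, even if it knows $p$.*

**Proof.** Let $N_*$ have all tables equal to 1, and write $F_*=\sum_i x_i$. For $t\notin U$ and $|U|=k$, obtain $N_{t,U}$ by making $f_t=-1$ exactly when $x_U$ is all ones. These nets are acyclic and $k$-bounded. Their number $L=n\binom{n-1}k$ satisfies $L\ge12$ and $\ln L\ge k\ln(n/k)\ge\kappa/2$.

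By (2),

$$\chi^2(W_{N_{t,U},p}\,\|\,W_{N_*,p})=\frac{4\lambda^2}{n^22^k}\,\mathbb E\Big[\frac1{1+\lambda F_*/n}\ \Big|\ x_U=\mathbf 1\Big].$$

Under this conditioning, $1+\lambda F_*/n=(1-\lambda)+\lambda\cdot2(k+B)/n$ with $B\sim\mathrm{Bin}(n-k,1/2)$. Use convexity of $1/y$ and the bound $\mathbb E[1/(1+B)]\le2/(n-k+1)$. The conditional expectation is at most

$$1-\lambda+\frac{\lambda n}{n-k+1}\le2.$$

So each Kullback–Leibler divergence from $W_{N_*,p}$ is at most $8\lambda^2/(n^22^k)$. Fano's inequality gives

$$\tfrac23\ln L\le\frac{8M\lambda^2}{n^22^k}+\ln2.$$

Since $\ln2\le\frac13\ln L$, the claim follows. □

## 5. Further results

### 5.1. Results on satisfiable nets

A cyclic net may have no sink, and its terms $x_if_i$ need not be orthogonal. We start instead from the classical property of acyclic orientations mentioned in Section 2.3.

**Lemma 4.** *Let $N=(f_i)$ be satisfiable. Let each $\theta_i:\Omega\to[-1,1]$ be independent of $x_i$. If $\sum_i x_i\theta_i=cF_N$ with $c\ge1$, then $c=1$ and $\theta_i=f_i$ for all $i$.*

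**Proof.** Choose $r:\Omega\to\mathbb R$ strictly increasing along the preference graph. Then $\partial_ir$ never vanishes and has sign $f_i$. Therefore

$$c\langle r,F_N\rangle=\sum_i\mathbb E[\theta_i\,\partial_ir]\le\sum_i\mathbb E|\partial_ir|=\langle r,F_N\rangle.$$

The right side is positive, so $c=1$. Equality then forces $\theta_i=f_i$. □

**Theorem 3.** *A net is determined, among all nets at the same noise level, by its winner distribution if and only if it is satisfiable. Among satisfiable nets, the winner distribution determines both the net and the noise level.*

**Proof.** Suppose that $W_{N,p}=W_{N',p'}$, with $N$ satisfiable and $p'\ge p$. Writing $\lambda'=1-2p'$, we have $F_{N'}=(\lambda/\lambda')F_N$. Lemma 4 gives $p'=p$ and $N'=N$. If both nets are satisfiable, we may assume $p'\ge p$ by symmetry.

If $N$ is not satisfiable, reverse a directed cycle of its preference graph. This changes the net but preserves every outcome's number of wins. □

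The next theorem makes this identification efficient, although the preference graph has $2^n$ nodes.

**Theorem 4.** *Every satisfiable $k$-bounded net can be recovered with probability at least $1-\delta$ from $M=2^{O(k)}n^2\ln(n/\delta)/\lambda^2$ winners. The algorithm does not know $p$ and takes time polynomial in $n^k$ and $M$.*

**Proof.** Write $F=F_{N_0}$ and $Q=(k+1)2^k$. Each $a_A=2^k\langle F,x^A\rangle$ is an integer of modulus at most $Q$, and it vanishes unless $1\le|A|\le k+1$. The proof of Lemma 4 shows that $F\ne0$, so $a_*=\max_A|a_A|\ge1$.

For nonempty $A$, the sample mean of $n2^kx^A$ has expectation $\lambda a_A$. By Hoeffding's inequality, with probability at least $1-\delta$ all these means with $|A|\le k+1$ have error at most $\lambda\xi$, where $\xi=1/(10Q^2)$.

Divide the means by their largest modulus. The results are within $2\xi/(1-\xi)<1/(2Q^2)$ of the ratios $a_A/a_*$. Rounding to the nearest fraction with denominator at most $Q$ recovers these ratios exactly. We therefore know a polynomial $\tilde F=\gamma F$, for an unknown $\gamma>0$.

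Now take unknowns $s$, $z_{i,U}$ and $y_{i,U}(u)$, for $i\notin U$ and $|U|=k$. Put $\theta_i(x)=\sum_Uy_{i,U}(x_U)$. Maximize $s$ subject to

$$|y_{i,U}(u)|\le z_{i,U},\qquad\sum_Uz_{i,U}\le1,\qquad\sum_i x_i\theta_i=s\tilde F.\tag{8}$$

The last condition is imposed on the coefficients of the monomials of degree at most $k+1$. Thus (8) is a linear program of size polynomial in $n^k$.

The net $N_0$ supplies a solution with $s\gamma=1$, so an optimal solution has $s\gamma\ge1$. The first two conditions imply $|\theta_i|\le1$ on all of $\Omega$. By Lemma 4, every optimal solution has $\theta_i=f_i$. The monomial expansion of $\theta_i$ then gives the parents and the table of $i$. □

To reduce the factor $2^{O(k)}$, we count the winner distributions near a given one. Define

$$w(H)=2^k\sum_i\Pr(\partial_iH\ne0).$$

**Lemma 5.** *There is an absolute constant $C$ with the following property. Fix a $k$-bounded net $N$ and an integer $s\ge1$. As $N'$ ranges over $k$-bounded nets, at most $e^{Cs\kappa}$ distinct functions $H=F_N-F_{N'}$ satisfy $w(H)\le s$.*

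**Proof.** Order the monomials by degree, breaking ties lexicographically. We use a standard observation.

($*$) *If $q$ polynomials have distinct leading monomials, all in the variables of one set $U$ with $|U|\le k$, then at least one of them is nonzero with probability at least $q2^{-k}$.*

Indeed, fixing the variables outside $U$ lowers the degree of every monomial that it affects, and so preserves the leading monomials. The restrictions are linearly independent, so their supports cover at least $q$ points of $\{-1,1\}^U$.

Each $\partial_iH$ has degree at most $k$. By ($*$) with $q=1$, the set $J$ of variables on which $H$ depends has size at most $s$. Fix $J$ and the parent sets $Pa'(i)$ in $N'$ for $i\in J$. There are at most $(T+1)^s$ choices.

Every monomial $x^A$ of $H$ has the following property: for some $i\in A\cap J$, the set $A\setminus\{i\}$ lies in $Pa(i)$ or in $Pa'(i)$. Let $Z$ be the span of all monomials with this property. Its dimension $d$ is at most $n2^{k+1}$.

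Give every swap mass $2^{k-n+1}$. Say that a function *separates* a swap if it takes different values at the two outcomes. Then $w(H)$ is the mass that $H$ separates.

We claim that the members of any $j$-dimensional subspace of $Z$ together separate mass at least $j/2$. Choose a basis with distinct leading monomials, and assign each basis element to a variable $i$ witnessing the above property for its leading monomial. Suppose that $j_i$ elements are assigned to $i$. At least half of them use the same set $U\in\{Pa(i),Pa'(i)\}$. Their derivatives $\partial_i$ have distinct leading monomials in the variables of $U$. By ($*$), they separate mass at least $j_i/2$ among the swaps of variable $i$. Summing over $i$ proves the claim.

Now shrink $Z$ at random. While the current subspace has dimension $j>2s$, choose uniformly a swap separated by one of its members, and keep only the functions that do not separate it. The dimension falls by one. A fixed $H$ with $w(H)\le s$ survives this step with probability at least $1-2s/j$. It survives all steps with probability at least

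$$\prod_{j=2s+1}^{d}(1-2s/j)\ge(n2^{k+1})^{-2s}.$$

Members of the final subspace are determined by their values at some set of at most $2s$ outcomes. So at most $(4n+1)^{2s}$ of them take integer values in $[-2n,2n]$. Taking expectations, at most $(n2^{k+1}(4n+1))^{2s}$ of the functions being counted lie in $Z$. Multiplying by $(T+1)^s$ proves the lemma. □

**Theorem 5.** *Let $N_0$ be satisfiable and $k$-bounded, and let $p$ be known. Maximum likelihood over all $k$-bounded nets returns $N_0$ with probability at least $1-\delta$ from*

$$M=O\big(n^22^kk\,(\kappa+\ln(1/\delta))/\lambda^2\big)$$

*winners.*

**Proof.** For a $k$-bounded $N\ne N_0$, put $H=F_{N_0}-F_N$. This function has mean zero and is nonzero by Theorem 3. Hence $w(H)\ge1$ by ($*$). Since $H$ is even-valued, each $\partial_iH$ is integer-valued. Since $\deg H\le k+1$, Parseval's identity gives

$$w(H)\le2^k\sum_i\|\partial_iH\|^2\le(k+1)2^k\|H\|^2.$$

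Apply Markov's inequality to the square root of the likelihood ratio. The probability that $N$ is at least as likely as $N_0$ is at most

$$\Big(\sum_x\sqrt{W_{N,p}(x)W_{N_0,p}(x)}\Big)^M\le\exp\Big(-\frac{M\lambda^2\|H\|^2}{16n^2}\Big).$$

Here we used $(\sqrt a-\sqrt b)^2\ge(a-b)^2/8$ for $a,b\in[0,2]$.

This event depends on $N$ only through $H$. Group the functions $H$ by $s=\lceil w(H)\rceil\le2w(H)$. By Lemma 5, the failure probability is at most

$$\sum_{s\ge1}\exp\Big(Cs\kappa-\frac{M\lambda^2s}{32n^2(k+1)2^k}\Big).$$

For the stated $M$, this is at most $\sum_{s\ge1}(\delta/2)^s\le\delta$. □

### 5.2. Results on nets with arbitrarily many parents

For an acyclic net $N=(f_i)$, fix a topological order and let $\pi(i)$ be the position of $i$ in it. Define the score

$$R_N(x)=\sum_i\big(n-\pi(i)+\tfrac12\big)\,x_if_i(x),\qquad|R_N|\le n^2/2.$$

Weighted sums of satisfied rules are a familiar way to extend the order of a CP-net [18], using weights that can grow exponentially with depth. The weights here are linear, and $R_N$ need not respect the order. Nevertheless, the true net has the highest expected score.

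Write $\mathrm{TV}$ for total variation distance.

**Theorem 6.** *Let $N_0$ and $N$ be acyclic, with no bound on parents, and let $W=W_{N_0,p}$.*

*(a) $\mathbb E_W[R_{N_0}-R_N]\ge\frac\lambda2\operatorname{diff}(N_0,N)$.*

*(b) For any noise level $p'$, with $\lambda'=1-2p'$,*
$$\operatorname{diff}(N_0,N)\le\frac{4n^2}{\lambda+\lambda'}\,\mathrm{TV}(W,W_{N,p'}).$$

*(c) Let $\mathcal C$ be any class of acyclic nets containing $N_0$, and let $0<\varepsilon\le1$. Draw $M=O(n^3\ln(|\mathcal C|/\delta)/(\lambda\varepsilon)^2)$ samples from a distribution $\tilde W$ with $\mathrm{TV}(\tilde W,W)\le\eta$. With probability at least $1-\delta$, any $\hat N\in\mathcal C$ maximizing the sample mean of $R_{\hat N}$ satisfies*
$$\operatorname{diff}(N_0,\hat N)\le\varepsilon+4n^2\eta/\lambda.$$

**Proof.** (a) Number the variables in the order chosen for $N$. Let $\phi_i$ and $\psi_i$ be the $i$-th terms of $F_N$ and $F_{N_0}$. Each of these two families is orthonormal. Put

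$$\Phi_t=\sum_{i\le t}\phi_i,\qquad D_t=\sum_{i\le t}(\phi_i-\psi_i).$$

The function $\Phi_t$ depends only on $x_1,\dots,x_t$, so it is orthogonal to $\phi_j$ and $\psi_j$ for all $j>t$. Consequently,

$$\|D_t\|^2=2t-2\langle\Phi_t,F_{N_0}\rangle=2\langle\Phi_t,F_N-F_{N_0}\rangle.$$

Since $R_N=\frac12\sum_{t=1}^n(\Phi_t+\Phi_{t-1})$, we obtain

$$\begin{aligned}\langle R_N,F_N-F_{N_0}\rangle&=\tfrac14\sum_t\big(\|D_t\|^2+\|D_{t-1}\|^2\big)\\&\ge\tfrac18\sum_t\|\phi_t-\psi_t\|^2=\tfrac n2\operatorname{diff}(N_0,N).\end{aligned}$$

Orthonormality also gives $\langle R_N,F_N\rangle=n^2/2=\langle R_{N_0},F_{N_0}\rangle$. Both scores have uniform mean zero. By (2),

$$\mathbb E_W[R_{N_0}-R_N]=\frac\lambda n\langle R_N,F_N-F_{N_0}\rangle,$$

which proves (a).

(b) Apply (a) in both directions. The expectations of $R_{N_0}-R_N$ under $W$ and $W_{N,p'}$ differ by at least $(\lambda+\lambda')\operatorname{diff}(N_0,N)/2$. Since $|R_{N_0}-R_N|\le n^2$, they differ by at most $2n^2\,\mathrm{TV}(W,W_{N,p'})$.

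(c) We may assume $\eta\le1/n$, as the claim is otherwise trivial. For every $N\in\mathcal C$ we have $\|R_N\|^2\le n^3/3$, and hence

$$\mathbb E_{\tilde W}R_N^2\le2\|R_N\|^2+\eta n^4/4\le n^3.$$

By Bernstein's inequality and a union bound, all sample means are within $\lambda\varepsilon/4$ of their expectations with probability at least $1-\delta$. In that event, $\mathbb E_W[R_{N_0}-R_{\hat N}]\le\lambda\varepsilon/2+2n^2\eta$. Now apply (a). □

Three examples show the limits of these results.

**Example 3 (a factor $n$ is necessary).** Let $N$ be the chain $f_1=1$, $f_i=x_{i-1}$. Let $N'$ be its mirror image, $g_n=1$, $g_i=x_{i+1}$. Then $\operatorname{diff}(N,N')=1/2$. However, $F_N-F_{N'}=x_1-x_n$, so the winner distributions are at distance $\lambda/(2n)$.

**Example 4 (satisfiability does not give stability).** For an absolute constant $c>0$, the $n$-cube has an induced path with $\ell\ge c2^n$ edges [19]. Rank its vertices above all other outcomes, in path order, and rank the others in any fixed way. Form a second ranking by reversing the order along the path.

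The two rankings induce satisfiable nets that disagree exactly on the path. Their numbers of wins differ only at its two ends. Thus

$$\operatorname{diff}=\frac{\ell}{n2^{n-1}}\ge\frac{2c}n,\qquad\mathrm{TV}=\frac{\lambda}{n2^{n-1}}.$$

**Example 5 (the common noise level matters).** Suppose that swaps of variable $i$ have their own unknown noise level $(1-\lambda_i)/2$. Then $\sum_i\lambda_ix_if_i$ replaces $\lambda F_N$ in (2). Take $f_1=1$ and $f_2=x_1$. Let $f_3=1$ if $x_2=1$, and $f_3=x_1$ otherwise. For $(\lambda_1,\lambda_2,\lambda_3)=(\frac14,\frac14,\frac12)$, the sum is

$$\tfrac14\big[(x_1+x_3)(1+x_2)+x_1x_3(1-x_2)\big].$$

This is symmetric in $x_1$ and $x_3$. Exchanging these variables and their noise levels gives a different acyclic net with the same winner distribution.

### 5.3. Comparison with learning from both outcomes

**Theorem 7.** *Let $n\ge4$ and $1/4\le p<1/2$. If the loser of each random swap is also recorded, recovering acyclic $k$-bounded nets with probability $2/3$ has sample complexity $\Theta(n2^k\kappa/\lambda^2)$.*

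**Proof.** For the upper bound, restrict the sum in (4) to swaps of variable $i$, keeping its normalization. Its mean becomes $\lambda\,\mathbb E[f_i\mid x_U=u]$, and each summand has variance at most $2^{-|U|}/n$. By Bernstein's inequality, $O(n2^k\kappa/\lambda^2)$ samples make all statistics accurate to $\lambda/30$ with probability at least $2/3$.

For every $i$, test the candidates of Algorithm 1 with $P=V$. As in Theorem 1, $f_i$ is a candidate and passes. Any passing $h$ satisfies $|\mathbb E_U(f_i-h)|<1/6$ for all tested $U$, so $h=f_i$ by Lemma 2.

For the lower bound, use the nets of Theorem 2. Each disagrees with $N_*$ on a fraction $2^{-k}/n$ of the swaps. The chi-squared divergence of one observation is therefore

$$\frac{\lambda^2}{n2^kp(1-p)}\le\frac{16\lambda^2}{3n2^k}.$$

Fano's inequality applies as before. □

## 6. Conclusion

For complete binary CP-nets and uniformly random noisy swaps, the shift in the distribution of winners noticed by Liu et al. determines the whole net exactly when the net is satisfiable. Bounded in-degree makes recovery efficient, and acyclicity makes it stable. For acyclic nets, Algorithm 1 uses the optimal number of winners up to an absolute constant.

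Two gaps remain. The best constant in Theorem 6(b) lies between order $n$ and order $n^2$. We also do not know whether cyclic nets need the extra factor $k$ in Theorem 5. Larger domains and unknown distributions of the compared pairs are further directions.
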